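# Decremental Value Iteration at the Cost of a Single Solve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give randomized data structures that keep an $\epsilon$-optimal policy of a discounted Markov decision process up to date while an adaptive adversary deletes actions and lowers rewards. Let $\mathcal A_{\rm tot}$ be the number of state-action pairs and $H=(1-\gamma)^{-1}$ the effective horizon. Given a generative model, we process the entire update sequence with $\tilde O(\mathcal A_{\rm tot}H^3\epsilon^{-2})$ samples and time, plus polylogarithmic time per update. This matches the lower bound for solving the problem once. When the transition matrix is known, we obtain a bound that is linear in $\epsilon^{-1}$. For action insertions, we lower the best known amortized update time from $\tilde O(H^5\epsilon^{-3})$ to $\tilde O(H^{3.5}\epsilon^{-2})$. Recent static solvers control variance by truncating the movement of their iterates, which is impossible when an adversary dictates that movement. We truncate the estimator instead, and bound its accumulated error with an entropy potential.

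## 1 Introduction

A *discounted Markov decision process (DMDP)* has a finite set of states $\mathcal S$ and a nonempty set of actions $\mathcal A_s$ at each state $s$. We take these sets to be disjoint, so an action is a state-action pair. Action $a$ pays a known reward $r_a\in[0,1]$ and leads to a state drawn from $p_a$, the corresponding row of the transition matrix $P$. Rewards are discounted by $\gamma\in[0,1)$, and $H:=(1-\gamma)^{-1}$. A policy $\pi$ picks one action per state and has value vector $v^\pi$. For $\epsilon\in(0,H]$, a vector is *$\epsilon$-optimal* if it is within $\epsilon$ of the optimal value $v^\star$ in every coordinate, and $\pi$ is $\epsilon$-optimal if $v^\pi$ is.

Following [JKSW24], we distinguish two kinds of access. In the *sample setting*, a generative model returns an independent draw from any $p_a$ in $\tilde O(1)$ time. In the *offline setting*, $P$ is given and has $\mathrm{nnz}(P)$ nonzero entries.

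The sample cost of solving one DMDP with $\mathcal A_{\rm tot}$ actions is $\tilde\Theta(\mathcal A_{\rm tot}H^3\epsilon^{-2})$ [AMK13, FYY19, LWCGC20]. Building on [SWWY18, SWWYY18], Jin, Karmarkar, Sidford and Wang [JKSW24] attained this as a running time for $\epsilon\le\sqrt H$, using only $\tilde O(\mathcal A_{\rm tot})$ space. Chen, Lu and Zhang [CLZ26] recently attained the sample bound in that space for all $\epsilon$.

The core of [JKSW24] resembles a dynamic data structure. It tracks $Pv$ while $v$ moves monotonically and adaptively, and it pays only for the increments of $v$. Optimal values also move monotonically when the DMDP itself loses options, as when roads close, components fail, or actions are ruled unsafe. However, the method depends on *truncation*: every coordinate of $v$ obeys a common speed limit. A changing DMDP obeys no such limit, since one deletion can take the value of a state from $H$ to $0$.

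This raises two questions. *Can expected utilities be tracked as cheaply when an adversary decides which values move, and when? In particular, can a DMDP be kept solved through an entire sequence of deletions for the price of solving it once?*

### 1.1 Our results

We answer both questions positively. A *decremental* update deletes an action or lowers a reward. An *incremental* update inserts an action or raises a reward. Rewards stay in $[0,1]$, and every state always has an action. We write $U$ for the number of updates and $\mathcal A_{\rm tot}$ for a known bound on the number of actions ever present.

An algorithm *maintains an $\epsilon$-optimal solution* if, initially and after every update, it holds an $\epsilon$-optimal policy and $\epsilon$-optimal values for the current DMDP in explicit arrays. In both access settings, updates arrive one at a time from an *adaptive adversary*. The adversary knows $P$ and sees all earlier outputs, but not the algorithm's private randomness. In each theorem below, correctness at all times and the cost bounds hold together with probability $1-\delta$.

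**Theorem 1.1.** *In the sample setting, an $\epsilon$-optimal solution can be maintained under decremental updates with $\tilde O(\mathcal A_{\rm tot}H^3\epsilon^{-2})$ samples and $\tilde O(\mathcal A_{\rm tot}H^3\epsilon^{-2}+U)$ total time.*

Both bounds are optimal up to logarithmic factors, because the static lower bound applies already when $U=0$. Knowing $P$ improves the dependence on $\epsilon$.

**Theorem 1.2.** *In the offline setting, an $\epsilon$-optimal solution can be maintained under decremental updates in total time*
$$\tilde O\Big(\mathrm{nnz}(P)+\epsilon^{-1}\big[\sqrt{\mathrm{nnz}(P)\mathcal A_{\rm tot}}\,H^{1.5}+\mathcal A_{\rm tot}H^2\big]+U\Big).$$

Both theorems also apply to an incremental sequence known in advance: process it backwards and record the changes to the output. For insertions that arrive online, we come within a factor $\sqrt H$ of the lower bound.

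**Theorem 1.3.** *In the sample setting, an $\epsilon$-optimal solution can be maintained under incremental updates with $\tilde O(\mathcal A_{\rm tot}H^{3.5}\epsilon^{-2})$ samples and $\tilde O(\mathcal A_{\rm tot}H^{3.5}\epsilon^{-2}+U)$ total time.*

*Table 1: Total cost per action in the sample setting, omitting logarithmic factors and the $\tilde O(1)$ cost per update.*

| Result | Updates | Samples | Time |
|---|---|---|---|
| Lower bound [AMK13, FYY19] | none | $H^3\epsilon^{-2}$ | $H^3\epsilon^{-2}$ |
| Truncated variance reduction [JKSW24] | none | $H^3\epsilon^{-2}+H^2$ | $H^3\epsilon^{-2}+H^2$ |
| Lazy $Q$-value iteration [PP23] | insertions | $H^3\epsilon^{-2}$ | $H^5\epsilon^{-3}$ |
| **Theorem 1.3** | incremental | $H^{3.5}\epsilon^{-2}$ | $H^{3.5}\epsilon^{-2}$ |
| **Theorem 1.1** | decremental | $H^3\epsilon^{-2}$ | $H^3\epsilon^{-2}$ |

**Comparison with dynamic algorithms.** The closest work is by Papadimitriou and Peng [PP23]. They show that, under the strong exponential time hypothesis, unrestricted changes require almost linear time per update. They also give the insertion bound in Table 1. Their algorithm stores $\tilde O(H^3\epsilon^{-2})$ samples per action and revisits each sample $O(H^2/\epsilon)$ times. Running the same propagation on a known matrix costs $\tilde O(\mathrm{nnz}(P)H^2/\epsilon)$. We know of no better bounds for deletions.

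Theorem 1.3 is faster than [PP23] by a factor $H^{1.5}/\epsilon\ge\sqrt H$, though it draws more samples. Their result is stated for layered problems of finite horizon $H$. These reduce to DMDPs, with a factor two in accuracy, by taking $\gamma=1-1/(2H)$ and scaling the rewards of layer $h$ by $\gamma^{H-h}$.

**Comparison with model-free algorithms.** Our data structures store samples, and their space can be as large as their sample count. Unlike [JKSW24, CLZ26], they are not model-free.

### 1.2 Overview of approach

Rescale values to $[0,1]$, so that the target accuracy is $\alpha=\epsilon/H$ and the budget is $\tilde O(H/\alpha^2)$ per action.

**Lowering values.** We start from $v=\mathbf 1$ and lower $v(s)$ by about $\alpha/H$ whenever no action at $s$ justifies its current level. This is the pattern of the Even–Shiloach tree [ES81], and of the backward propagation in [MA93, PP23]. The difficulty is to track all the expected utilities $p_a^\top v$ without visiting every action after every change.

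**Marks.** Each action draws about $n$ successor states and leaves at each one a *mark* with a uniformly random height. The action is notified when the value of that state passes the mark. If the number of marks is Poisson, those already passed reveal nothing about the rest, so adaptivity does no harm. Sampling increments in this way is close to the robust distributed counter of [CSS25]; see also [HYZ12]. Counting marks gives error about $n^{-1/2}$, however. Making this $\alpha/H$ would exceed our budget by a factor $H$.

**Truncating the estimator.** We split the history into logarithmically many dyadic blocks. If $v$ fell by $u$ during a block, we write $u=\min(u,m)+(u-m)_+$. Fresh samples estimate the first part, and marks estimate the second. Each action chooses its own threshold $m$ in proportion to its recent notifications, and these pay for the fresh samples. The resulting error is governed by the variance of $\sqrt{v^{\rm old}-v}$ for a few earlier iterates $v^{\rm old}$.

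**An entropy potential.** After decremental updates, every earlier iterate is still a Bellman supersolution. Hence $v^{\rm old}-v$ is nearly a nonnegative supermartingale under the current policy. The potential $x\ln(1/x)$ then shows that its square root has bounded total variance along a trajectory, however unevenly the states have moved. This extends the total variance argument of [AMK13].

Dyadic snapshots, and the use of supersolutions to control the variance of their differences, appear in the static algorithm of [CLZ26]. That algorithm keeps the speed limit of [JKSW24] and uses it to set its sample sizes. Our estimator and potential remove the need for it.

**Insertions.** An insertion can destroy the supersolution property of earlier iterates. For Theorem 1.3 we therefore use a costlier tracker whose error depends only on the current iterate.

### 1.3 Notation and paper outline

**General notation.** Inequalities and scalar functions act entrywise on vectors, and $x_\pm:=\max(\pm x,0)$. We write $\mathrm{Var}_a(u)$ for the variance of $u(y)$ with $y\sim p_a$. The notation $\tilde O$ hides factors polylogarithmic in $\mathcal A_{\rm tot},H,\epsilon^{-1},\delta^{-1}$. Real arithmetic and uniform random draws take unit time.

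**DMDP.** From now on rewards are divided by $H$, so $r\in[0,1/H]$, values lie in $[0,1]$, and the target accuracy is $\alpha:=\epsilon/H$. The Bellman operator of the current DMDP is $\mathcal T(v)(s):=\max_{a\in\mathcal A_s}(r_a+\gamma p_a^\top v)$. A policy $\pi$ has rewards $r^\pi$, transition matrix $P^\pi$, and resolvent $G^\pi:=(I-\gamma P^\pi)^{-1}$. We use the standard facts that $G^\pi\ge0$, $G^\pi\mathbf 1=H\mathbf 1$, $v^\pi=G^\pi r^\pi$, and that $v\ge\mathcal T(v)$ implies $v\ge v^\star$.

**Parameters.** For a large absolute constant $C$, set
$$\eta:=\lceil 8H/\alpha\rceil^{-1},\quad T:=|\mathcal S|/\eta,\quad J:=\lfloor\log_2T\rfloor+1,\quad L:=\Big\lceil C\ln\frac{2\mathcal A_{\rm tot}H}{\alpha\delta}\Big\rceil .$$
Each analysis uses $\mathrm{poly}(\mathcal A_{\rm tot},H,\alpha^{-1},L)$ events, each failing with probability at most $2e^{-L}$. All of them therefore hold with probability $1-\delta$.

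**Outline.** Section 2 builds the tracker. Section 3 proves Theorems 1.1 and 1.2, and Section 4 proves Theorem 1.3.

## 2 Tracking expected utilities

A *rising sequence* starts at $w^{(0)}=\mathbf 0$ and stays in $[0,1]^{\mathcal S}$. Its $t$-th *step* adds $\eta$ to one coordinate $y_t$, so there are at most $T$ steps. The choice of $y_t$ may depend on all earlier estimates. We keep for each state the list of steps at which it moved, so any past entry $w^{(\sigma)}(y)$ can be read in $\tilde O(1)$ time.

To *mark an action $a$ at rate $n\ge3L$*, draw a $\mathrm{Poisson}(n)$ number of states $y\sim p_a$. Give each an independent uniform height $h\in(0,1]$, and store the mark $(a,y,h)$ at $y$ in a priority queue ordered by height. There are at most $2n$ marks except with probability $e^{-n/3}\le e^{-L}$, and we always include this among our events.

Step $t$ *uncovers* the marks at $y_t$ whose heights lie in $I_t:=(w^{(t-1)}(y_t),w^{(t)}(y_t)]$. No estimate or output will depend on a mark before it is uncovered.

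**Lemma 2.1.** *Fix an action $a$ and $\beta\in(0,1]$. Let each $\omega_t:I_t\to[0,1]$ be determined before the marks of step $t$ are uncovered, with $\omega_t=0$ if $a$ is not yet marked. Let $W_t$ be the sum of $\omega_i(h)$ over the marks of $a$ uncovered at steps $i\le t$, and let $\mu_t:=\sum_{i\le t}p_a(y_i)\int_{I_i}\omega_i$. With probability $1-2e^{-L}$,*
$$|W_t/n-\mu_t|\le\beta\mu_t+L/(\beta n)\quad\text{for all }t.$$

*Proof.* The marks of $a$ form a Poisson process with intensity $np_a(y)\,dh$. Its restrictions to the cells $\{y\}\times((i-1)\eta,i\eta]$ are independent of each other and of the marks of other actions. Each step opens a new cell, chosen without reference to unopened cells. So, given the past, the marks of $a$ in that cell are still a Poisson process with the same intensity. Since $e^x\le1+x+x^2$ on $[-1,1]$ and $\omega_t^2\le\omega_t$,
$$\mathbb E\big[e^{\pm\beta(W_t-W_{t-1})}\mid\text{past}\big]=\exp\Big(np_a(y_t)\int_{I_t}(e^{\pm\beta\omega_t}-1)\Big)\le e^{(\pm\beta+\beta^2)n(\mu_t-\mu_{t-1})}.$$
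Thus $\exp(\pm\beta(W_t-n\mu_t)-\beta^2n\mu_t)$ are nonnegative supermartingales starting at $1$. By Ville's inequality, each ever exceeds $e^L$ with probability at most $e^{-L}$. ∎

We also need an underestimate from fresh samples. Fix $\lambda\in(0,1/4]$. For $u\in[0,m]^{\mathcal S}$, draw independent copies $X_1,X_1',\dots,X_b,X_b'$ of $u(y)$ with $y\sim p_a$, and set
$$\mathtt{Mean}(a,u,m,b):=\frac1b\sum_{i=1}^b\Big(X_i-\frac\lambda m(X_i-X_i')^2\Big)-\frac{2mL}{\lambda b}.$$

**Lemma 2.2.** *With probability $1-2e^{-L}$,*
$$0\le p_a^\top u-\mathtt{Mean}(a,u,m,b)\le\frac{3\lambda}{m}\mathrm{Var}_a(u)+\frac{4mL}{\lambda b}.$$

*Proof.* Let $V=\mathrm{Var}_a(u)$, let $Y$ be one summand, and let $\bar Y$ be their average. Then $\mathbb EY=p_a^\top u-2\lambda V/m$ and $|Y-\mathbb EY|\le5m/4$. Since $\frac\lambda m(X-X')^2\le\lambda|X-X'|$, we have $\mathrm{Var}(Y)\le(1+\sqrt2\lambda)^2V\le2V$. By Bernstein's inequality, with the stated probability,
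$$|\bar Y-\mathbb EY|\le2\sqrt{VL/b}+mL/b\le\lambda V/m+2mL/(\lambda b).$$
Both claims follow. ∎

The next lemma explains why we truncate at a multiple of the mean movement.

**Lemma 2.3.** *Let $f\ge g\ge0$ be random variables, $u=f^2-g^2$, and $m\ge4\,\mathbb Ef^2$. Then*
$$\mathbb E(u-m)_+\le4\,\mathrm{Var}(f),\qquad\mathrm{Var}(\min(u,m))\le5m\,(\mathrm{Var}(f)+\mathrm{Var}(g)).$$

*Proof.* Let $\bar f=\mathbb Ef$ and $\bar g=\mathbb Eg$. Then $\bar g\le\bar f\le\sqrt m/2$, and $c:=\bar f^2-\bar g^2$ lies in $[0,m]$.

Where $f>\sqrt m$, we have $f-\bar f\ge f/2>\sqrt m/2$. Hence $(u-m)_+\le f^2\le4(f-\bar f)^2$ and $(\min(u,m)-c)^2\le m^2\le4m(f-\bar f)^2$.

Where $f\le\sqrt m$, we have $u\le m$ and $g+\bar g\le f+\bar f\le\frac32\sqrt m$. Hence $(u-m)_+=0$ and $(\min(u,m)-c)^2\le\frac92m[(f-\bar f)^2+(g-\bar g)^2]$.

Taking expectations proves both bounds. ∎

We now define the dyadic blocks. For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. The *checkpoints* of $t$ are $\mathcal C_t:=\{t^-,(t^-)^-,\dots,0\}$, and $\mathcal C_0:=\emptyset$. They cut $(0,t]$ into at most $J$ *blocks* of the form $(\tau^-,\tau]$, which we call *active* at $t$. A block $(\sigma,\tau]$ of length $\ell$ has $\sigma$ divisible by $2\ell$, and it is active exactly when $\tau\le t<\sigma+2\ell$.

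Let $N_a(\sigma,t)$ count the marks of $a$ uncovered at steps in $(\sigma,t]$, and put $\kappa:=L/(\lambda n)$. The parameter $\theta\in(0,1]$ below equals $1$ in the sample setting. In the offline setting it decides when to compute a product exactly.

> **Algorithm 1:** $\mathtt{Track}(n,\lambda,\theta)$
>
> Mark every action at rate $n$ and set $z=\mathbf 0$. After step $t$, for each action $a$ with $N_a(t^-,t)>0$:
>
> 1. For each active block $(\sigma,\tau]$ with $N_a(\sigma,\tau)>0$, let $k$ be the least power of two with $k\ge N_a(\sigma,t)$. Compute and store $x(a,\tau,k)$ unless it is already stored.
> 2. Set $z_a$ to the sum of these values.
>
> *To compute $x(a,\tau,k)$,* put $b=8k+16L$, $m=b/n$, and $u=w^{(\tau)}-w^{(\sigma)}$.
>
> 3. In the offline setting, if $m>4\theta$, return $p_a^\top u$.
> 4. Otherwise, let $R$ count the marks $(a,y,h)$ uncovered in $(\sigma,\tau]$ with $h>w^{(\sigma)}(y)+m$. Return $\mathtt{Mean}(a,\min(u,m),m,b)+(1-\lambda)R/n-\kappa$.

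For $u\ge\mathbf 0$, define $\Psi_a(u):=\mathrm{Var}_a(\sqrt u)$ if $p_a^\top u\le\theta$, and $\Psi_a(u):=0$ otherwise.

**Lemma 2.4.** *With probability $1-\delta$, for every action $a$ and after every step $t$,*
$$0\le p_a^\top w^{(t)}-z_a\le38\lambda\sum_{\sigma\in\mathcal C_t}\Psi_a\big(w^{(t)}-w^{(\sigma)}\big)+6J\kappa,\tag{1}$$
*and $\mathtt{Track}$ uses $\tilde O(\mathcal A_{\rm tot}n)$ samples and $\tilde O(\mathcal A_{\rm tot}n+T)$ time. In the offline setting it takes $\tilde O(\mathrm{nnz}(P)/\theta)$ additional time.*

*Proof.* We use three families of events.

* For each $(a,\sigma)$, apply Lemma 2.1 with $\beta=1/2$ and weight $1$ on the steps after $\sigma$. This gives, for all $t\ge\sigma$,
$$p_a^\top(w^{(t)}-w^{(\sigma)})\le(2N_a(\sigma,t)+4L)/n.\tag{2}$$
* For each $(a,\tau,k)$ with $k\le4n$, apply Lemma 2.1 with $\beta=\lambda$ and weight $\mathbb 1\{h>w^{(\sigma)}(y_i)+m\}$ on steps $i\in(\sigma,\tau]$. These weights are known before step $i$. Their integrals telescope to $\zeta:=p_a^\top(u-m)_+$, so $|R/n-\zeta|\le\lambda\zeta+\kappa$.
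* Apply Lemma 2.2 to each call of $\mathtt{Mean}$, conditionally on the past.

The second family gives $0\le\zeta-[(1-\lambda)R/n-\kappa]\le2\lambda\zeta+2\kappa$. Since $mL/(\lambda b)=\kappa$, every value $x$ returned by Line 4 satisfies
$$0\le p_a^\top u-x\le\frac{3\lambda}m\mathrm{Var}_a(\min(u,m))+2\lambda\,p_a^\top(u-m)_++6\kappa.\tag{3}$$

*Accuracy.* After every step $t$, the value $z_a$ equals the sum described in Lines 1 and 2, even if $a$ was skipped. Indeed, the active blocks at $t-1$ and $t$ differ only inside $(t^-,t]$. If $N_a(t^-,t)=0$, neither the blocks in the sum nor their values of $k$ change.

Fix a block $(\sigma,\tau]$ active at $t$. If $N_a(\sigma,\tau)=0$, then by (2) omitting it loses at most $4L/n\le6\kappa$. If Line 3 computed it, there is no error. Otherwise put $f=\sqrt{w^{(t)}-w^{(\sigma)}}$ and $g=\sqrt{w^{(t)}-w^{(\tau)}}$, so that $u=f^2-g^2$. By (2) and the choice of $k$,
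$$p_a^\top g^2\le p_a^\top f^2\le m/4.$$
Both means are at most $\theta$, because either $\theta=1$ or $m\le4\theta$. Lemma 2.3 therefore bounds the right side of (3) by $23\lambda\Psi_a(f^2)+15\lambda\Psi_a(g^2)+6\kappa$. Each checkpoint starts one active block and ends at most one, and $g=\mathbf 0$ for the last block. Summing over blocks gives (1).

*Cost.* We log the uncovered marks in order, both globally and per action. A mark lies in at most one block of each length. So scanning $(t^-,t]$ at every step, and visiting the actions found, takes $\tilde O(\mathcal A_{\rm tot}n+T)$ time overall.

Line 4 costs $\tilde O(b)$, and $b\le24Lk$. For a fixed action and a block $(\sigma,\tau]$ of length $\ell$, the values of $k$ used are distinct powers of two below $2N_a(\sigma,\sigma+2\ell)$. They sum to at most $4N_a(\sigma,\sigma+2\ell)$. For each $\ell$ the intervals $(\sigma,\sigma+2\ell]$ are disjoint, and $a$ has at most $2n$ marks. Hence all the values of $b$ used for $a$ sum to $O(LJn)$.

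In particular, Line 3, which requires $b>4\theta n$, runs $O(LJ/\theta)$ times per action, at cost $\tilde O(\mathrm{nnz}(p_a))$ each. In the offline setting, a generative model can be built in $O(\mathrm{nnz}(P))$ time. ∎

## 3 Decremental algorithm

We run $\mathtt{Track}$ on the rising sequence $w=\mathbf 1-v$. Superscripts continue to count steps, not updates. A deleted action is ignored from then on.

> **Algorithm 2:** $\mathtt{DecrementalVI}(\theta)$, for $\theta\in[\alpha,1]$
>
> Set $\lambda=\alpha/(1000J\theta(1+\ln H))$, $n=48HJL/(\lambda\alpha)$, and $v=\mathbf 1$. Start $\mathtt{Track}(n,\lambda,\theta)$ and keep $Q_a=r_a+\gamma(1-z_a)$. Initially and after each update:
>
> 1. While some state $s$ has $v(s)>0$ and $\max_{a\in\mathcal A_s}Q_a\le v(s)-\eta$, lower $v(s)$ by $\eta$ and pass this step to $\mathtt{Track}$.
> 2. Present $v$ and the policy $\pi(s)=\arg\max_{a\in\mathcal A_s}Q_a$.

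Throughout this section we work on the event of Lemma 2.4. The left inequality in (1) then says that $Q_a\ge r_a+\gamma p_a^\top v\ge0$ at all times.

**Lemma 3.1.** *At all times, every iterate $v^{(\sigma)}$ produced so far satisfies $v^{(\sigma)}\ge\mathcal T(v^{(\sigma)})$ for the current DMDP.*

*Proof.* Decremental updates only lower $\mathcal T$, so it suffices to check each iterate when it is created. For $v^{(0)}=\mathbf 1$ this holds because $r_a\le1-\gamma$. If step $t$ lowers $s$, then for every $a\in\mathcal A_s$, with $Q_a$ taken just before the step,
$$v^{(t)}(s)\ge Q_a\ge r_a+\gamma p_a^\top v^{(t-1)}\ge r_a+\gamma p_a^\top v^{(t)}.$$
At every other state the value is unchanged and $\mathcal T(v)$ does not increase. ∎

Next we bound the total of the error terms in (1) along a trajectory. Let $\Psi^\pi(u)(s):=\Psi_{\pi(s)}(u)$.

**Lemma 3.2.** *If $u,\xi\ge\mathbf 0$ and $\gamma P^\pi u\le u+\xi$, then*
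$$\gamma\,G^\pi\Psi^\pi(u)\le6\theta\mathbf 1+(\ln H)\,G^\pi\xi.$$

*Proof.* Let $c=3\theta$. Define $\phi(0)=0$, $\phi(x)=x(1+\ln(c/x))$ for $0<x\le c$, and $\phi(x)=c$ for $x\ge c$. This function is concave and nondecreasing, with values in $[0,c]$. As $\phi(0)=0$, it is also subadditive and satisfies $\gamma\phi(x)\le\phi(\gamma x)$. Its tangent at $c/H$ gives $\phi(x)\le c/H+x\ln H$.

We claim that for every action $a$, with $\mu=p_a^\top u$,
$$\Psi_a(u)\le\phi(\mu)-p_a^\top\phi(u).\tag{4}$$
If $\mu=0$ or $\mu>\theta$, the left side is zero and this is Jensen's inequality. Otherwise let $B(x)=\phi(\mu)+\phi'(\mu)(x-\mu)-\phi(x)$. For $x\le c$, the inequality $\ln q\ge2(1-q^{-1/2})$ gives
$$B(x)=x\ln(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2.$$
For $x\ge c$, we have $B'(x)=\ln(c/\mu)>1$, while $(\sqrt x-\sqrt\mu)^2$ has derivative below $1$. So $B(x)\ge(\sqrt x-\sqrt\mu)^2$ for all $x\ge0$. The right side of (4) equals $p_a^\top B(u)$, which is at least $p_a^\top(\sqrt u-\sqrt\mu)^2\ge\mathrm{Var}_a(\sqrt u)$. This proves (4).

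By the properties of $\phi$, we have $\gamma\phi(P^\pi u)\le\phi(u+\xi)\le\phi(u)+\phi(\xi)$. Together with (4), this gives
$$\gamma\Psi^\pi(u)\le(I-\gamma P^\pi)\phi(u)+(c/H)\mathbf 1+(\ln H)\xi.$$
Multiply by $G^\pi$ and use $\phi(u)\le c\mathbf 1$. ∎

**Proof of Theorems 1.1 and 1.2.** Suppose the loop has stopped after $t$ steps in total, with output $v=v^{(t)}$ and $\pi$. Let $\xi:=v-r^\pi-\gamma P^\pi v$. By Lemma 3.1, $\xi\ge\mathbf 0$ and $v^\pi\le v^\star\le v$. Since $v-v^\pi=G^\pi\xi$, it suffices to show $G^\pi\xi\le\alpha\mathbf 1$.

The stopping rule gives $v(s)<Q_{\pi(s)}+\eta$ at every state. This includes states with $v(s)=0$, because $Q\ge\mathbf 0$. Put $u_\sigma:=v^{(\sigma)}-v=w^{(t)}-w^{(\sigma)}\ge\mathbf 0$. Then (1) yields
$$\xi\le(\eta+6J\kappa)\mathbf 1+38\lambda\gamma\sum_{\sigma\in\mathcal C_t}\Psi^\pi(u_\sigma).\tag{5}$$
Lemma 3.1 gives $\gamma P^\pi v^{(\sigma)}\le v^{(\sigma)}-r^\pi$, and so $\gamma P^\pi u_\sigma\le u_\sigma+\xi$. Multiplying (5) by $G^\pi$ and applying Lemma 3.2 to each checkpoint,
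$$G^\pi\xi\le(H\eta+6HJ\kappa+228\lambda J\theta)\mathbf 1+38\lambda J(\ln H)\,G^\pi\xi .$$
Our parameters give $H\eta\le\alpha/8$, $6HJ\kappa=\alpha/8$, and $228\lambda J\theta\le\alpha/4$. Since $\theta\ge\alpha$, they also give $38\lambda J\ln H\le1/2$. Hence $G^\pi\xi\le\alpha\mathbf 1$.

For the running time, keep the values $Q_a$ of each state in a heap, and keep a queue of the states that meet the loop condition. Each step, update, or change of some $z_a$ then costs $\tilde O(1)$, including the change to $\pi$. We have $n=\tilde O(H\theta/\alpha^2)$ and $T=O(\mathcal A_{\rm tot}n)$. Taking $\theta=1$ and $\alpha=\epsilon/H$ in Lemma 2.4 proves Theorem 1.1.

In the offline setting the total time is $\tilde O(\mathrm{nnz}(P)/\theta+\mathcal A_{\rm tot}H\theta/\alpha^2+U)$. Choose
$$\theta=\mathrm{median}\Big\{\alpha,\ \alpha\sqrt{\mathrm{nnz}(P)/(\mathcal A_{\rm tot}H)},\ 1\Big\}.$$
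In the three cases, the first two terms total $O(\mathcal A_{\rm tot}H/\alpha)$, $O(\sqrt{\mathrm{nnz}(P)\mathcal A_{\rm tot}H}/\alpha)$, and $O(\mathrm{nnz}(P))$ respectively. This proves Theorem 1.2. ∎

## 4 Incremental algorithm

Now $v$ itself is the rising sequence. As in [CSS25], we count sampled increments between occasional refreshes. We time the refreshes so that the variance at the last refresh never greatly exceeds the current variance. Set
$$\rho=H^{-1/2},\qquad\lambda=\alpha/100,\qquad b=\lceil HL/\lambda^2\rceil,\qquad n=b/\rho,$$
so that $L/n\le L/b\le\lambda^2\rho^2$.

> **Algorithm 3:** $\mathtt{IncrementalVI}$
>
> Start with $v=\mathbf 0$ and any policy $\pi$. When an action first appears, mark it at rate $n$, discard its marks with $h\le v(y)$, and refresh it.
>
> *To refresh $a$ after $\tau$ steps,* record $\tau$ and set $x_a=\mathtt{Mean}(a,v^{(\tau)},1,b)$. From the same samples set $\hat D_a=\rho^2+\frac1{2b}\sum_i(X_i-X_i')^2$. Set $N_a=W_a=0$.
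>
> Keep $z_a=x_a+(1-\lambda\rho)N_a/n-\lambda\rho^2$ and $Q_a=r_a+\gamma z_a$. Initially and after each update, while some $s$ with $v(s)<1$ has an action $a\in\mathcal A_s$ with $Q_a\ge v(s)+\eta$:
>
> 1. Raise $v(s)$ by $\eta$ and set $\pi(s)=a$.
> 2. For each uncovered mark $(a',s,h)$, add $1$ to $N_{a'}$ and add $\rho+2(h-v^{(\tau)}(s))$ to $W_{a'}$, where $\tau$ is the last refresh of $a'$.
> 3. Refresh each such $a'$ that now has $W_{a'}/n\ge\hat D_{a'}/32$.

**Lemma 4.1.** *With probability $1-\delta$, every action is refreshed $O(\sqrt H\log(2H))$ times, and whenever the loop condition is tested, every action satisfies*
$$0\le p_a^\top v-z_a\le16\lambda\,(1/H+\mathrm{Var}_a(v)).$$

*Proof.* Fix $a$ and let $D_t:=\rho^2+\mathrm{Var}_a(v^{(t)})$. Consider a refresh at $\tau$ and a step $t\ge\tau$ no later than the next refresh. Put $u=v^{(t)}-v^{(\tau)}$ and $M=\rho\,p_a^\top u+p_a^\top u^2$. A union bound over $(a,\tau)$ gives
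$$\begin{aligned}
0\le p_a^\top v^{(\tau)}-x_a&\le4\lambda D_\tau, & |\hat D_a-D_\tau|&\le D_\tau/2,\\
|N_a/n-p_a^\top u|&\le\lambda\rho\,p_a^\top u+\lambda\rho^2,\qquad & |W_a/n-M|&\le M/2+6\lambda^2\rho^2 .
\end{aligned}$$
The first bound is Lemma 2.2. For the second, $(X-X')^2/2$ lies in $[0,1/2]$ and has mean $V=\mathrm{Var}_a(v^{(\tau)})$ and variance at most $V/2$. Bernstein's inequality bounds the deviation by $\sqrt{VL/b}+L/(3b)\le V/2+L/b$. The third is Lemma 2.1 with $\beta=\lambda\rho$. The fourth is Lemma 2.1 with $\beta=1/2$ and one third of the weights in Line 2, whose integrals telescope to $M/3$.

Since $\lambda\le1/100$ and $\rho^2\le D_\tau$, the second and fourth bounds imply
$$W_a/n<\hat D_a/32\ \Rightarrow\ M\le D_\tau/8,\qquad W_a/n\ge\hat D_a/32\ \Rightarrow\ M\ge D_\tau/100.\tag{6}$$

*Accuracy.* When the loop condition is tested, the first case of (6) holds for the latest refresh. The first and third bounds give
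$$0\le p_a^\top v^{(t)}-z_a\le4\lambda D_\tau+2\lambda\rho\,p_a^\top u+2\lambda\rho^2\le6.25\lambda D_\tau .$$
By the triangle inequality, $\sqrt{D_\tau}\le\sqrt{D_t}+\sqrt{p_a^\top u^2}\le\sqrt{D_t}+\sqrt{D_\tau/8}$. Thus $D_\tau\le2.5D_t$, which proves the error bound.

*Number of refreshes.* Let $\tau<t$ be consecutive refreshes. By (6), either $\rho\,p_a^\top u\ge D_\tau/200$ or $p_a^\top u^2\ge D_\tau/200$. In the first case $p_a^\top v$ rises by at least $\rho/200$, which happens at most $200/\rho$ times.

In the second case, let $c$ be the multiple of $\rho$ with $c\le p_a^\top v^{(\tau)}<c+\rho$. For every step $i$ define
$$F_i^\pm:=\rho^2+p_a^\top(v^{(i)}-c\mathbf 1)_\pm^2\in[\rho^2,2].$$
Then $F^+$ is nondecreasing, $F^-$ is nonincreasing, and $F_\tau^\pm\le2D_\tau$. The vector $u$ is the increase of $(v-c\mathbf 1)_+$ plus the decrease of $(v-c\mathbf 1)_-$. Since $(x-y)^2\le x^2-y^2$ for $x\ge y\ge0$,
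$$D_\tau/200\le p_a^\top u^2\le2(F_t^+-F_\tau^+)+2(F_\tau^--F_t^-).$$
So one of $F^+,F^-$ changes by at least a $1/1600$ fraction of its value at $\tau$. For each of the $O(1/\rho)$ choices of $c$, this happens $O(\log(2/\rho^2))$ times. ∎

**Proof of Theorem 1.3.** Work on the event of Lemma 4.1, so that $Q_a\le r_a+\gamma p_a^\top v\le1$. As in [SWWY18], the inequality $v\le r^\pi+\gamma P^\pi v$ holds initially and is preserved by every step. Incremental updates also preserve it. Hence $v\le v^\pi\le v^\star$.

Suppose the loop has stopped, so that $Q_a<v(s)+\eta$ for all $s$ and $a\in\mathcal A_s$. Let $r^\star,P^\star,G^\star$ belong to a currently optimal policy, and put
$$V=P^\star v^2-(P^\star v)^2,\qquad g=r^\star+\gamma P^\star v-v,\qquad\xi=(\eta+16\lambda/H)\mathbf 1+16\lambda\gamma V.$$
Lemma 4.1 gives $g\le\xi$, so $v^\star-v=G^\star g\le G^\star\xi$.

We have $v-\gamma P^\star v=r^\star-g\le r^\star+\xi-g$, and the last vector is nonnegative. As $\mathbf 0\le v+\gamma P^\star v\le2\cdot\mathbf 1$, it follows that
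$$\gamma V\le\gamma P^\star v^2-(\gamma P^\star v)^2\le-(I-\gamma P^\star)v^2+2(r^\star+\xi-g).$$
Multiplying by $G^\star$ gives $\gamma G^\star V\le2v-v^2+2G^\star\xi\le\mathbf 1+2G^\star\xi$. Therefore
$$G^\star\xi\le(H\eta+32\lambda)\mathbf 1+32\lambda\,G^\star\xi .$$
With $H\eta\le\alpha/8$ and $\lambda=\alpha/100$, this gives $G^\star\xi\le\alpha\mathbf 1$, proving correctness.

Each action spends $\tilde O(n)$ samples and time on marks and $\tilde O(b\sqrt H)$ on refreshes. Both are $\tilde O(H^{1.5}/\alpha^2)=\tilde O(H^{3.5}\epsilon^{-2})$. With heaps as in Section 3, the remaining work is $\tilde O(T+U)$. ∎

## 5 Conclusion

We showed that, with a generative model, keeping a DMDP solved under adaptive deletions costs no more than solving it once, up to logarithmic factors. The speed limit on iterates used by static solvers can be replaced by truncation inside the estimator.

Two questions remain open. Our bound for online insertions is a factor $\sqrt H$ above the lower bound, and we do not know which is tight. We also do not know whether Theorem 1.1 can be achieved in $\tilde O(\mathcal A_{\rm tot})$ space. If it cannot, dynamic problems would separate model-free from model-based methods, although their static sample complexities agree.
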